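\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Counting a hidden finite set from anonymous samples:\\ identification and rates of estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual estimators of the size $N$ of a hidden set rely on marks, serial numbers, network degrees, benchmark totals or known inclusion probabilities. We show that none of these is needed when a closed population can be sampled uniformly and repeatedly. Suppose that $k$ independent samples of $n$ units are drawn, each without replacement, and that only the attributes and relations inside each sample are recorded. If the $r$-element subsets of the population do not all look alike and $2r\le n\le N/2$, then an estimator with no tuning parameter has error of order at most
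\[
(r-1)+\frac{N^2}{n\,k^{1/(2r)}}
\]
once $k$ exceeds a constant multiple of $(N/n)^{2r}$. The constants depend only on $r$ and the confidence level, and the structure is otherwise arbitrary. The rate is minimax optimal for binary attributes ($r=1$) when it exceeds a constant. It is minimax optimal for graphs ($r=2$) when it exceeds a constant multiple of $\sqrt N$, or when $n/N$ is bounded below. For $r$-uniform hypergraphs, $k(n/N)^{2r}\to\infty$ is necessary and sufficient for uniform ratio consistency when $n$ is bounded or $n\ge N^{1-4/r}$, and hence for every $n$ when $r\le4$.
\end{abstract}

\section{Introduction}

Public health agencies, ecologists and intelligence analysts often need the size of a population that they cannot list. Cheng, Eck and Crawford \cite{cheng} survey the available methods. They compare them under an ``infill'' regime, in which samples of fixed size are drawn repeatedly, and an ``outfill'' regime, in which the sample grows with the population. Their discussion points to two general questions. Which features of a hidden set make its size learnable? And how does one large sample compare with many small ones?

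Each method in that survey uses a device that ties the sample to the rest of the population. Capture-recapture requires that a unit be recognized when it is seen again \cite{chapman}. Serial number analysis requires consecutive labels \cite{goodman}. Network methods require respondents to count their contacts outside the sample \cite{killworth,chen}. The multiplier method requires a known total, and the Horvitz--Thompson estimator requires inclusion probabilities \cite{ht}. Recent theory unifying birthday and serial number estimators also observes the sampled elements themselves \cite{cdh}. For stigmatized populations, identifiers are a particular concern, and they have been replaced by hashes \cite{khan} or by models for matching records \cite{tancredi}.

In this paper we remove all of these devices. A sample reveals only its own internal pattern, such as a list of attribute values or an unlabelled graph of acquaintances among the respondents. We show that the size can still be estimated, for every structure that is not homogeneous in the sense of Definition \ref{def:varied}. For example, the distribution of a random four-vertex induced subgraph determines the number of vertices of any graph that is neither empty nor complete, up to two consecutive values. Three vertices do not suffice, and the two values cannot in general be told apart by larger samples. We bound the error for all $n$, $N$ and $k$ in the stated range, which gives infill and outfill results from one formula. We then prove lower bounds that apply to every estimator.

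The information comes from the finite population correction. For attributes this idea is familiar. It parallels the moment estimator of the binomial $N$ \cite{blumenthal}, and Hodgson and Bzdok \cite{hodgson} estimate $N$ by maximum likelihood from repeated hypergeometric samples. For relations, the closest work is combinatorial. Janson and Kratochv\'{\i}l \cite{jk} and Naves, Pikhurko and Scott \cite{nps} expand the squared edge count in four-vertex subgraph counts, to show that no graph has exactly the subgraph statistics of a binomial random graph. Beniamini, Lavee and Linial \cite{bll} use a similar identity for permutations. We read such an identity as an estimating equation for $N$. The main step is a bound on its sampling noise that holds for every structure, however sparse or irregular. We know of no earlier error bounds or minimax results for the relational problem.

Section \ref{sec:setting} gives the setting and Section \ref{sec:general} the estimator. Sections \ref{sec:low} and \ref{sec:high} treat optimality. Proofs are in the appendices.

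\section{Setting and notation}\label{sec:setting}

\subsection{Hidden sets and anonymous samples}

Let $U$ be a set of $N$ units carrying a fixed \emph{structure}, that is, a collection of attributes and relations. Two subsets \emph{look alike}, or have the same \emph{type}, if their induced structures are isomorphic. We draw independent uniform $n$-element subsets $S_1,\dots,S_k$ of $U$, with $k\ge2$, and observe only their types. We call these \emph{anonymous samples}.

\begin{definition}\label{def:varied}
A structure is \emph{$r$-varied} if its $r$-element subsets do not all look alike.
\end{definition}

A nonconstant attribute is $1$-varied. A graph that is neither empty nor complete is $2$-varied. A nontransitive tournament on at least four vertices is $3$-varied. Some variation is necessary: if all $n$-element subsets look alike, the data are constant and agree with the data from any $n$ of the units taken alone.

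We write $(x)_j=x(x-1)\cdots(x-j+1)$. The letters $c,C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $r$. The relation $\asymp$ means equality up to such constants.

\subsection{Asymptotic regimes}

Following \cite{cheng}, the \emph{infill} regime fixes $N$ and $n$ and lets $k\to\infty$. The \emph{outfill} regime lets $N\to\infty$ with $n/N\to\gamma>0$, and we allow $k$ to grow as well. To measure how many repetitions infill requires, we also let $N\to\infty$ with $n$ bounded. Our error bounds assume
\begin{equation}\label{eq:range}
2r\le n\le N/2 .
\end{equation}
When $n\ge4r$, the upper limit can be enforced without knowing $N$ by discarding a random half of each sample.

\subsection{Statistical properties of estimators}

As in \cite{cheng}, an estimator is \emph{consistent} if $\wh N-|U|\to0$ in probability. It is \emph{ratio consistent} if $\wh N/|U|\to1$ in probability.

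Let $\mathcal C_r(N)$ be the class of $r$-uniform hypergraphs that are neither empty nor complete and have between $N$ and $3N$ vertices. Thus $\mathcal C_1(N)$ consists of binary attributes and $\mathcal C_2(N)$ of graphs. The \emph{minimax error} $\mathcal E_r$ is the infimum of those $t$ for which some estimator satisfies $\P(|\wh N-|U||>t)\le1/4$ for all $U\in\mathcal C_r(N)$. We compare it with
\[
\varepsilon_r=\min\Big\{N,\ \frac{N^2}{n\,k^{1/(2r)}}\Big\}.
\]

\section{General structures: capture-recapture without marks}\label{sec:general}

For $s=0,\dots,r$, consider the ordered pairs of $r$-subsets that lie in a common sample and share exactly $s$ units. Let $\wh q_s$ be the proportion of these pairs that look alike. Let $\wh q_\times$ be the corresponding proportion among pairs of $r$-subsets taken from two different samples. For integers $m\ge2r$, define
\begin{equation}\label{eq:Vhat}
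\wh V(m)=\sum_{s=0}^r\pi_s(m)\,\wh q_s-\wh q_\times,
\qquad
\pi_s(m)=\binom rs\binom{m-r}{r-s}\Big/\binom mr .
\end{equation}
For $m\le N$, this is an unbiased estimate of the total variance of the frequencies of the types of $r$-subsets in a sample of size $m$, even when $m>n$. That variance vanishes when the sample is a census. We therefore increase $m$ until $\wh V(m)$ stops approaching zero:
\begin{equation}\label{eq:est}
\wh N=\min\big\{m\ge n:\ |\wh V(m+1)|\ge|\wh V(m)|\big\},
\end{equation}
with $\wh N=\infty$ if there is no such $m$.

When $r=1$, the zero of $\wh V$ is $(1-\wh q_0)/(\wh q_\times-\wh q_0)$. If every unit has its own attribute value and $k=2$, this is the Lincoln--Petersen estimator. In general, \eqref{eq:est} is capture-recapture in which a recapture is any pair of look-alike $r$-subsets, and comparisons within samples correct for false recaptures. Taking the first zero of an extrapolated moment is analogous to Lindsay's estimator of the common variance of a normal mixture \cite{lindsay}, whose rates have similar fractional exponents \cite{wuyang}.

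\begin{theorem}\label{thm:id}
Let $U$ and $U'$ be $r$-varied, with at least $2r$ units each. If an anonymous sample of size $2r$ has the same distribution in both, then their sizes differ by at most $r-1$.

For $r=2,3,4$ there are arbitrarily large $r$-varied pairs whose sizes differ by exactly $r-1$ and whose samples agree in distribution for every $n\le\min\{|U|,|U'|\}$. For $r=2$, the distribution of a sample of size three does not in general bound the size.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is a constant $C_r$, depending only on $r$, with the following property. Let $U$ be any $r$-varied structure on $N$ units, assume \eqref{eq:range}, and let $\alpha\in(0,1)$. If
\[
t:=\frac{C_rN^2}{n\,(\alpha k)^{1/(2r)}}\le\frac N4,
\qquad\text{then}\qquad
\P\big(|\wh N-N|\le\max\{r-1,\,t\}\big)\ge1-\alpha .
\]
\end{theorem}

Under infill, $\wh N$ is therefore within $r-1$ of $N$ with probability tending to one, and it is consistent when $r=1$. Under outfill with $\gamma<1/2$ and $k\to\infty$, its error is $O_P(r-1+Nk^{-1/(2r)})$. The constant is the same for a dense random graph, a cycle, and a graph with a single edge.

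\section{Attributes and networks}\label{sec:low}

\subsection{Binary attributes}

Suppose that each respondent answers one yes-or-no question, whose prevalence is unknown. Each sample then yields a hypergeometric count with both population parameters unknown.

\begin{theorem}\label{thm:attr}
Let $r=1$ and assume \eqref{eq:range}. There is a constant $C$ such that $\mathcal E_1\asymp\varepsilon_1$ whenever $\varepsilon_1\ge C$. As $N\to\infty$, an estimator that is consistent uniformly over $\mathcal C_1(N)$ exists if and only if $kn^2/N^4\to\infty$.
\end{theorem}

\subsection{Networks}

Suppose now that we record which respondents know each other. This is the setting of \cite{chen} without the total degrees, the block labels or the random graph model.

\begin{theorem}\label{thm:graph}
Let $r=2$ and assume \eqref{eq:range}.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that $\mathcal E_2\asymp\varepsilon_2$ whenever $\varepsilon_2\ge C\sqrt N$.
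\item[(b)] If $n\ge\gamma N$, then $\mathcal E_2\asymp1+\varepsilon_2$ for every $k\ge2$, with constants depending on $\gamma$.
\item[(c)] Suppose that the graph has $N$ vertices, edge density $\theta$ and degree variance $\sigma^2>0$. Put $\rho=\min\{1,\,n\sigma^2/(N^2\theta(1-\theta))\}$. Then Theorem \ref{thm:upper} also holds, for the same estimator, with $t=CN^2/(n\rho\sqrt{\alpha k})$.
\end{enumerate}
\end{theorem}

The optimal dependence on the number of samples is thus $k^{-1/4}$. The slow rate comes from nearly regular graphs, for which $N$ is nearly a double zero of $\E\wh V$. The lower bounds use two cliques of almost equal size. By (c), the estimator attains $k^{-1/2}$ automatically when degrees are sufficiently heterogeneous.

\section{Relations of higher order}\label{sec:high}

Relations among three or more units arise, for example, when only group meetings are recorded. In the worst case, each additional order multiplies the required number of samples by $(N/n)^2$.

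\begin{theorem}\label{thm:threshold}
Fix $r$, and let $N\to\infty$ with $n$ and $k$ depending on $N$, subject to \eqref{eq:range}. If $k(n/N)^{2r}\to\infty$, then $\wh N$ is ratio consistent uniformly over $\mathcal C_r(N)$.

Suppose that $n$ is bounded or that $n\ge N^{1-4/r}$; the latter is automatic for $r\le4$. If $k(n/N)^{2r}\not\to\infty$, then no estimator is ratio consistent uniformly over $\mathcal C_r(N)$.
\end{theorem}

For bounded $n$, the converse already holds among hypergraphs of edge density $1/2+o(1)$. It rests on the next result, which determines how closely a finite population can imitate an infinite one. The case $r=2$ is due to Naves, Pikhurko and Scott \cite{nps}, who also treat other densities.

\begin{theorem}\label{thm:dense}
Fix $r$ and $n\ge2r$. Order the units of a sample at random, so that it becomes a hypergraph on $\{1,\dots,n\}$. As $N\to\infty$, the minimum over $r$-uniform hypergraphs on $N$ vertices of the total variation distance between its distribution and the uniform distribution is of exact order $N^{-r}$.
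\end{theorem}

\section{Discussion}

Repeated uniform sampling can replace every identifying device, provided that the population shows some variation. The cost is governed by the order $r$ at which variation appears. Table \ref{tab} collects the results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Structure & Error bound & Ratio consistency & Matching lower bound\\
\midrule
Attribute & $N^2/(nk^{1/2})$ & $k\gg(N/n)^2$ & Rate, if $\varepsilon_1\ge C$\\
Graph & $1+N^2/(nk^{1/4})$ & $k\gg(N/n)^4$ & Rate, if $\varepsilon_2\ge C\sqrt N$ or $n\ge\gamma N$\\
$r$-hypergraph & $r-1+N^2/(nk^{1/(2r)})$ & $k\gg(N/n)^{2r}$ & Threshold, if $n=O(1)$ or $n\ge N^{1-4/r}$\\
\bottomrule
\end{tabular}
\caption{Worst-case results for $k$ anonymous samples of size $n$, with $2r\le n\le N/2$.}\label{tab}
\end{table}

These rates answer the design question of \cite{cheng} for anonymous surveys. Worst-case accuracy depends on the design through $kn^2$ for attributes and $kn^4$ for graphs, in the ranges above. A fixed number of interviews is therefore best spent on large samples. Repetition cannot be avoided, however, since ratio consistency over these classes requires $k\to\infty$ even under outfill. There is also a consequence for privacy: repeated anonymous releases can disclose the size of their source.

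Three questions remain open. For $r\ge3$ we have not shown that the exponent $1/(2r)$ is optimal beyond the consistency threshold. For $r\ge5$ we have not shown that the threshold is necessary at intermediate sample sizes. For graphs, the lower bound does not match the upper bound when both $\varepsilon_2\ll\sqrt N$ and $n\ll N$.

We have also assumed uniform sampling, a closed population and error-free records. The method detects a small deficit of variance, so variation between surveys from any other source would bias it.

\appendix

\section{Moments and testing under sampling without replacement}

For a function $H$ on the $v$-subsets of $U$, put $DH(R)=\sum_{Z\supseteq R}H(Z)$, which is zero when $|R|>v$. Let $\bar H(A)$ be the average of $H$ over the $v$-subsets of $A$. Call $H$ \emph{centered} if $DH(\emptyset)=0$. Let $A_m$ be a uniform $m$-subset of $U$.

The first two lemmas are forms of standard facts about $U$-statistics \cite{hoeffding,bg}. We include short proofs.

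\begin{lemma}\label{lem:second}
If $2v\le N$, then
\[
\E\Big(\sum_{Z\subseteq A_m}H(Z)\Big)^2=\sum_{\ell=0}^v\theta_\ell\sum_{|R|=\ell}DH(R)^2,
\qquad
\theta_\ell=\frac{(m)_{2v-\ell}(N-m)_\ell}{(N)_{2v}}\le\Big(\frac mN\Big)^{2v-\ell}.
\]
\end{lemma}

\begin{proof}
The number $\theta_\ell$ is the probability that $A_m$ contains $2v-\ell$ given units and misses $\ell$ other given units. If $|Z\cap Z'|=i$, add $i$ further units to $Z\cup Z'$ and split according to which of them are missed. This gives
\[
\P(Z\cup Z'\subseteq A_m)=\sum_\ell\binom i\ell\theta_\ell=\sum_{R\subseteq Z\cap Z'}\theta_{|R|}.
\]
Multiply by $H(Z)H(Z')$ and sum.
\end{proof}

\begin{lemma}\label{lem:mono}
If $g$ is a centered function on $m$-subsets and $m<N$, then
$\E\,\bar g(A_{m+1})^2\le\frac m{m+1}\E\,g(A_m)^2$.
\end{lemma}

\begin{proof}
Let $\kappa_m$ be the squared $L^2$ norm of the map $g\mapsto\bar g$ on centered functions, so $\kappa_0=0$. Let $B,B'$ be two distinct random $m$-subsets of $A_{m+1}$, and let $I=B\cap B'$. Then
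\[
\E\bar g^2=\frac1{m+1}\E g^2+\frac m{m+1}\E\,g(B)g(B').
\]
Given $I$, the sets $B,B'$ are two draws without replacement from the extensions of $I$. Hence $\E[g(B)g(B')\mid I]\le\E[g(B)\mid I]^2$. The map $g\mapsto\E[g(B)\mid I]$ is the adjoint of averaging from level $m-1$ to level $m$, so it has squared norm $\kappa_{m-1}$. Thus $\kappa_m\le(1+m\kappa_{m-1})/(m+1)$, and induction finishes the proof.
\end{proof}

The next lemma is the key estimate. It resembles Bonami's fourth moment inequality \cite{odonnell}, but its constant does not deteriorate as $n/N\to0$.

\begin{lemma}\label{lem:noise}
Assume \eqref{eq:range}, and let $f$ be any centered function on $r$-subsets. Let $Q_s$ be the average of $f(e)f(e')$ over ordered pairs of $r$-subsets of $A_n$ with $|e\cap e'|=s$. Then
\[
\|Q_s\|_2\le C\,(nN)^{s/2}\,\E\bar f(A_n)^2,\qquad s=0,\dots,r.
\]
\end{lemma}

\begin{proof}
Put $p=n/N$, $\varphi(A)=p^{-|A|/2}|Df(A)|$ and $\Phi=\sum_A\varphi(A)^2$. By \eqref{eq:range}, $(n)_{2r-\ell}\ge cn^{2r-\ell}$ and $(N-n)_\ell\ge cN^\ell$ for $\ell\le r$. Lemma \ref{lem:second} therefore gives
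\begin{equation}\label{eq:Phi}
\E\bar f(A_n)^2\ge cN^{-2r}\Phi .
\end{equation}

Let $v=2r-s$. For $|Z|=v$, let $H(Z)$ be the sum of $f(e)f(e')$ over pairs with $e\cup e'=Z$. To compute $DH(R)$, write $a_i=\ind\{i\in e\}$ and $b_i=\ind\{i\in e'\}$. For an indeterminate $z$,
\[
z^{|e\cap e'|}\,\ind\{R\subseteq e\cup e'\}
=\prod_{i\in R}\big(a_i+b_i+(z-2)a_ib_i\big)\prod_{i\notin R}\big(1+(z-1)a_ib_i\big).
\]
Expand the product, multiply by $f(e)f(e')$, and sum over $e,e'$. It follows that $DH(R)$ is the coefficient of $z^s$ in
\[
\sum_{A,B:\ A\triangle B\subseteq R\subseteq A\cup B}(z-2)^{|A\cap B\cap R|}(z-1)^{|(A\cap B)\setminus R|}\,Df(A)\,Df(B).
\]
A pair $(A,B)$ contributes a coefficient of modulus at most $3^r$. It contributes only if $|A\cap B|\ge s$, in which case $|R|\le|A|+|B|-s$. Therefore
\[
p^{-|R|/2}|DH(R)|\le3^rp^{s/2}\sum_{A\triangle B\subseteq R\subseteq A\cup B}\varphi(A)\varphi(B).
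\]

Write $A=A'\cup L$ and $B=B'\cup L$, where $A'\cup B'=R$ and $L\cap R=\emptyset$. Put $\psi(A')^2=\sum_{A\supseteq A'}\varphi(A)^2$. By Cauchy--Schwarz, the sum over $L$ is at most $\psi(A')\psi(B')$. There are at most $9^r$ pairs $(A',B')$ for each $R$, and $\sum_{A'}\psi(A')^2\le2^r\Phi$. A second application of Cauchy--Schwarz gives
\[
\sum_Rp^{-|R|}DH(R)^2\le Cp^s\sum_{A',B'}\psi(A')^2\psi(B')^2\le Cp^s\Phi^2 .
\]
Since $2v\le4r\le N$, Lemma \ref{lem:second} yields $\E(\sum_{Z\subseteq A_n}H(Z))^2\le Cp^{2v+s}\Phi^2$. The average $Q_s$ has at least $\binom nv\ge cn^v$ terms. Hence
\[
\|Q_s\|_2\le CN^{-v}p^{s/2}\Phi=C(nN)^{s/2}N^{-2r}\Phi,
\]
and \eqref{eq:Phi} completes the proof.
\end{proof}

For the lower bounds, let $a=\sum_x\sqrt{P_0(x)P_1(x)}$ be the affinity of two distributions. We use two standard facts \cite{tsybakov}: $1-a\le\chi^2(P_1\|P_0)/2$, and every test based on $k$ independent observations has error probabilities summing to at least $1-\sqrt{1-a^{2k}}$. For two populations in $\mathcal C_r(N)$ whose sizes differ by $\Delta$, these have two consequences.
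\begin{enumerate}
\item[(T1)] If $k(1-a)\le1/10$, then $\mathcal E_r\ge\Delta/2$.
\item[(T2)] If $a\ge1/3$ and $k(1-a)$ is bounded, then every estimator has error at least $\Delta/2$, with probability bounded away from zero, in one of the two populations.
\end{enumerate}

\begin{lemma}\label{lem:urn}
Let $M$ be even, $2\le n\le M/2$ and $2\le\Delta\le M/4$. Let $d$ be a nonnegative integer with $d\ne1$, $d^2\le\Delta$ and $d\equiv\Delta\pmod 2$. Let $P_0$ be the distribution of $n$ draws without replacement from $M$ signs with sum $0$. Let $P_1$ be the distribution of $n$ such draws from $M-\Delta$ signs with sum $\pm d$, the sign of the sum being chosen at random. Then
\[
\chi^2(P_1\|P_0)\le C\min\Big\{\Big(\frac{n\Delta}{M^2}\Big)^2,\ n^2\delta^2+\Big(\frac{n\Delta}{M^2}\Big)^4\Big\},
\]
where $C$ is absolute and
\[
\delta=\frac{\Delta(\Delta-1)-(\Delta-d^2)(M-1)}{(M-\Delta)(M-\Delta-1)(M-1)} .
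\]
\end{lemma}

\begin{proof}
In the balanced population, draw disjoint random sets $S$ and $B$ of sizes $n$ and $b=2\Delta$, and a random half $B_1$ of $B$. Let $X$, $Y$ and $Y_1$ count the plus signs in $S$, $B$ and $B_1$. Let $\mathcal A$ be the event that $Y_1=(\Delta\pm d)/2$. Given $\mathcal A$, the signs in $S$ have distribution $P_1$. Hence $dP_1/dP_0=1+Kh$, where
\[
h(Y)=\P(\mathcal A\mid Y)/\P(\mathcal A)-1,\qquad Kh=\E[h(Y)\mid X].
\]

We first show that $h$ is bounded. Put $\beta_u(y)=\binom uy2^{-u}$ and $y_1=(\Delta\pm d)/2$, which lies in $[\Delta/4,3\Delta/4]$. Then
\[
\P(Y_1=y_1\mid Y=y)=\frac{\beta_y(y_1)\,\beta_{2\Delta-y}(\Delta-y_1)}{\beta_{2\Delta}(\Delta)},
\qquad
\P(Y_1=y_1)=\frac{\beta_\Delta(y_1)\,\beta_{M-\Delta}(M/2-y_1)}{\beta_M(M/2)} .
\]
The first expression vanishes unless both $y$ and $2\Delta-y$ are at least $\Delta/4$, so Stirling's formula bounds it by $C/\sqrt\Delta$. The second is at least $c/\sqrt\Delta$, because $d^2\le\Delta\le M-\Delta$. Thus $\|h\|_2\le C$.

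We diagonalize $K$ by orthogonal polynomials, as in \cite{dks}. For $j\le b$,
\[
\E[(Y)_j\mid X]=\frac{(b)_j(M/2-X)_j}{(M-n)_j},
\qquad
\E[(X)_j\mid Y]=\frac{(n)_j(M/2-Y)_j}{(M-b)_j}.
\]
So the self-adjoint operator $K^*K$ does not increase the degree of a polynomial. Its eigenfunctions are therefore the orthonormal polynomials $\phi_0,\dots,\phi_b$ of $Y$, with eigenvalues
\[
\lambda_j=\frac{(b)_j(n)_j}{(M-b)_j(M-n)_j}\le\Big(\frac{8n\Delta}{M^2}\Big)^j,
\qquad\text{where }\frac{8n\Delta}{M^2}\le1 .
\]
The function $h$ has mean zero and is invariant under reversal of all signs. Hence
\[
\chi^2(P_1\|P_0)=\|Kh\|_2^2=\sum_{j\ge2\text{ even}}\lambda_j\langle h,\phi_j\rangle^2 .
\]
This proves the first bound. It also shows that the terms with $j\ge4$ total at most $C(n\Delta/M^2)^4$.

Let $W$ be the sum of the products of pairs of signs in $S$. The function $K\phi_2$ is an even quadratic of mean zero in the sum of those signs, so it is a multiple of $W-\E_0W$. The functions $K\phi_j$ are orthogonal. Thus the term $j=2$ equals $(\E_1W-\E_0W)^2/\mathrm{Var}_0W$. Here
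\[
\E_1W-\E_0W=\binom n2\Big[\frac{d^2-(M-\Delta)}{(M-\Delta)(M-\Delta-1)}+\frac1{M-1}\Big]=\binom n2\delta .
\]
Keeping only $\ell=2$ in Lemma \ref{lem:second} gives $\mathrm{Var}_0W\ge cn^2$. The second bound follows.
\end{proof}

\section{Proofs of the theorems}

We begin with the mean of \eqref{eq:Vhat}. For each type $\tau$ of $r$-subset, let $f_\tau$ be its indicator minus its population frequency. The indicator that $e$ and $e'$ look alike is the sum over $\tau$ of products of type indicators. Replacing it by $\sum_\tau f_\tau(e)f_\tau(e')$ changes every $\wh q_s$ and $\wh q_\times$ by the same amount. Since $\sum_s\pi_s(m)=1$, this leaves $\wh V$ unchanged. Below, $\wh q_s$ and $\wh q_\times$ denote the centered versions, so that $\E\wh q_\times=0$.

Put $V(m)=\E\wh V(m)$ for all $m\ge2r$. By \eqref{eq:Vhat}, $(m)_rV(m)$ is a polynomial in $m$ of degree at most $r$. The overlap of two independent uniform $r$-subsets of $A_m$ has distribution $\pi_s(m)$. Consequently, for $2r\le m\le N$, Lemma \ref{lem:second} gives
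\begin{equation}\label{eq:V}
V(m)=\sum_\tau\E\bar f_\tau(A_m)^2=\sum_{j=1}^rV_j(m),
\qquad
V_j(m)=b_j\frac{(m-r)_{r-j}(N-m)_j}{(m)_r},
\end{equation}
where
\[
b_j=\frac{r!^2}{(N)_{2r}}\sum_\tau\sum_{|A|=j}Df_\tau(A)^2\ge0 .
\]
In particular $V(N)=0$. If $U$ is $r$-varied then $b_r>0$, so $V(m)>0$ for $m\le N-r$. This positivity is a quantitative form of the Gottlieb--Kantor rank theorem for inclusion matrices \cite{gottlieb,kantor}.

\begin{proof}[Proof of Theorem \ref{thm:id}]
The function $V$ is determined by the distribution of a sample of size $2r$. If $|U|\le|U'|-r$, then $V(|U|)$ is zero for $U$ and positive for $U'$, a contradiction.

Suppose next that the automorphisms of a structure are transitive on its $(r-1)$-subsets. A sample may be drawn by first deleting $r-1$ random units, and all structures obtained by such a deletion are isomorphic. Deleting any fixed $r-1$ units therefore leaves the sample distribution unchanged. For $r=2$, take a cycle. For $r=3$, take the nonzero vectors of $\mathbb F_2^d$ with the triples that sum to zero. For $r=4$, take $\mathbb F_2^d$ with the quadruples that sum to zero.

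Finally, for $d\ge2$ take disjoint cliques of sizes $(d^2+d)/2$ and $(d^2-d)/2$. Two random vertices are adjacent with probability exactly $1/2$. Three vertices span either one edge or three, so the distribution of their type is the same for every $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We prove a slightly stronger statement. Fix an integer $j$ with $r/2\le j\le r$, and suppose that $\rho_j:=\sum_{i\le j}V_i(n)/V(n)>0$. Put $\eta=(\alpha k)^{-1/2}$. We show that the conclusion holds with
\begin{equation}\label{eq:tj}
t=C_r\frac{N^2}{n}\Big(\frac\eta{\rho_j}\Big)^{1/j},
\end{equation}
provided $t\le N/4$. The theorem is the case $j=r$, for which $\rho_r=1$.

\emph{Noise.} Apply Lemma \ref{lem:noise} to each $f_\tau$. Independence of the samples and the triangle inequality over $\tau$ give
\[
\|\wh q_s-\E\wh q_s\|_2\le C(nN)^{s/2}V(n)/\sqrt k .
\]
The contribution of $\tau$ to $\wh q_\times$ is the average of $\bar f_\tau(S_a)\bar f_\tau(S_{a'})$ over pairs $a<a'$. These products are uncorrelated, so $\|\wh q_\times\|_2\le CV(n)/k$. For $m\ge2r$ we have $\pi_s(m)\le Cm^{-s}$ and $|\pi_s(m+1)-\pi_s(m)|\le Cm^{-s-1}$. Apply Chebyshev's inequality to these $r+2$ statistics. With probability at least $1-\alpha$, the error $\Xi=\wh V-V$ then satisfies, for all $m\ge n$,
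\begin{equation}\label{eq:G}
\max\big\{|\Xi(m)|,\ m|\Xi(m+1)-\Xi(m)|\big\}\le G(m):=C\eta V(n)\max\Big\{1,\Big(\frac{nN}{m^2}\Big)^{r/2}\Big\}.
\end{equation}
We work on this event.

\emph{Signal.} Let $\Delta$ be the least integer exceeding $\max\{r-1,t\}$. Then $r\le\Delta\le N/2$. For $n\le m\le N-\Delta$, formula \eqref{eq:V} gives $V_i(m)\ge cV_i(n)(n\Delta/(mN))^i$. Hence $V(m)\ge c\rho_jV(n)(n\Delta/(mN))^j$. Because $r/2\le j\le r$,
\[
\frac{(n/m)^j}{\max\{1,(nN/m^2)^{r/2}\}}\ge\min\big\{(n/N)^j,(n/N)^{r/2}\big\}=(n/N)^j .
\]
It follows that
\begin{equation}\label{eq:snr}
\frac{V(m)}{G(m)}\ge\frac{c\rho_j}{\eta}\Big(\frac{n\Delta}{N^2}\Big)^j\ge c\,C_r^{\,j},
\qquad n\le m\le N-\Delta,
\end{equation}
where $c$ does not depend on the choice of $C_r$.

\emph{The search does not stop early.} Choose $C_r$ so that the right side of \eqref{eq:snr} exceeds $2$. For $n\le m\le N-\Delta$, Lemma \ref{lem:mono} and \eqref{eq:G} give
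\[
\wh V(m)-\wh V(m+1)\ge\frac{V(m)}{m+1}-\frac{G(m)}m>0,
\qquad
\wh V(m)+\wh V(m+1)\ge V(m)-2G(m)>0 .
\]
Thus $|\wh V(m+1)|<|\wh V(m)|$ for all such $m$, and $\wh N>N-\Delta$.

\emph{The search does not stop late.} Suppose that $\wh N\ge N+\Delta$. Then $|\wh V|$ decreases along the integers from $N$ to $N+\Delta$. Since $V(N)=0$, we have $|\wh V(N)|\le G(N)$, and so $|V(m)|\le2G(N)$ at all of these integers.

Interpolate the polynomial $(m)_rV(m)$ at the $r+1$ nodes $N+i\lfloor\Delta/r\rfloor$, $0\le i\le r$, and evaluate it at $N-\Delta$. The nodes are at least $\Delta/(2r)$ apart and lie within $2\Delta$ of that point. The Lagrange coefficients are therefore bounded in terms of $r$, and
\[
V(N-\Delta)\le CG(N)\le CG(N-\Delta).
\]
This contradicts \eqref{eq:snr} if $C_r$ is large enough. Hence $|\wh N-N|\le\Delta-1\le\max\{r-1,t\}$.
\end{proof}

Theorem \ref{thm:upper} with $\alpha=1/4$ implies $\mathcal E_r\le\max\{r-1,C\varepsilon_r\}$. Indeed, if its condition on $t$ fails for some member of $\mathcal C_r(N)$, then $\varepsilon_r\ge cN$ and a constant estimator suffices. This gives the upper bounds on $\mathcal E_1$ and $\mathcal E_2$.

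\begin{proof}[Proof of Theorem \ref{thm:attr}]
Apply Lemma \ref{lem:urn} with $M=2N$, $d=0$ and an even $\Delta\le N/2$. The two populations lie in $\mathcal C_1(N)$, and $\chi^2\le C(n\Delta/N^2)^2$. If $\varepsilon_1$ exceeds a large constant, we may take $\Delta$ of the order of a small constant times $\varepsilon_1$. Then (T1) gives $\mathcal E_1\ge c\varepsilon_1$.

If $kn^2/N^4$ is bounded along a subsequence, then $\Delta=2$ and (T2) rule out uniform consistency. If $kn^2/N^4\to\infty$, then Theorem \ref{thm:upper} applies with $t<1$ and $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
In the populations of Lemma \ref{lem:urn}, join two units when their signs agree. The observed graph is a function of the sampled signs, and the sums $d$ and $-d$ give isomorphic populations. The lemma therefore bounds the divergence between samples from two fixed graphs, of sizes $M$ and $M-\Delta$.

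(a) Choose an integer $d$ with $c_0\varepsilon_2/4\le d^2\le c_0\varepsilon_2$, where $c_0$ is a small constant. Then $d^2/N$ is small. If $\varepsilon_2\ge C\sqrt N$ with $C$ large in terms of $c_0$, then $d^4/N$ is large. Let $u$ be an even integer nearest to $d^4/(2N)$, and put $\Delta=d^2+u$. Let $M$ be an even integer nearest to $1+\Delta(\Delta-1)/u$. Then $\Delta\le2d^2$ and $1.9N\le M\le2.1N$, so the lemma applies and both graphs lie in $\mathcal C_2(N)$.

The numerator of $\delta$ has modulus at most $u\le\Delta^2/N$. Hence $n^2\delta^2\le Cn^2\Delta^4/N^8$, and
\[
k\chi^2\le Ck(n\Delta/N^2)^4\le Cc_0^4 .
\]
For small $c_0$, (T1) gives $\mathcal E_2\ge c\varepsilon_2$.

(b) Take $M=2N$ and $\Delta=d^2$, with $d\ge2$. Now $|\delta|\le C\Delta^2/N^3$, so $\chi^2\le C\gamma^{-2}(n\Delta/N^2)^4$. As in (a), this gives $\mathcal E_2\ge c_\gamma\varepsilon_2$ once $\varepsilon_2\ge C_\gamma$. The cycle on $N+1$ vertices and the path on $N$ vertices have the same sample distribution, so $\mathcal E_2\ge1/2$ in all cases.

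(c) For the centered edge indicator $f$, we have $\sum_iDf(\{i\})^2=N\sigma^2$ and $\sum_ef(e)^2=\binom N2\theta(1-\theta)$. The other type contributes the same sums. By \eqref{eq:V},
\[
\frac{V_1(n)}{V_2(n)}\asymp\frac{n\sigma^2}{N^2\theta(1-\theta)},
\]
so $\rho_1\asymp\rho$. Apply \eqref{eq:tj} with $j=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Constants in this proof may depend on $n$. Encode a hypergraph by signs $\xi(e)\in\{-1,1\}$ on the $r$-subsets. Let $\Gamma$ range over the types of $r$-uniform hypergraphs with at least one edge, no isolated vertex, and $v_\Gamma\le n$ vertices. The complete hypergraph on $U$ contains $n_\Gamma\asymp N^{v_\Gamma}$ copies of $\Gamma$. Let $t_\Gamma$ be the average of $\prod_e\xi(e)$ over these copies, the product running over the edges of the copy. The $t_\Gamma$ are the nontrivial Fourier coefficients of the sample distribution. Its distance from the uniform distribution is therefore of order $\max_\Gamma|t_\Gamma|$.

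\emph{Lower bound.} Group the pairs of $r$-subsets in $\bar\xi(U)^2$ by their overlap. This gives
\[
\bar\xi(U)^2=\binom Nr^{-1}+\sum_{s<r}\pi_s(N)\,t_{\Gamma_s},
\]
where $\Gamma_s$ consists of two edges sharing $s$ vertices. Since $\bar\xi(U)$ is itself one of the $t_\Gamma$, we obtain $\max|t_\Gamma|\ge cN^{-r}$.

\emph{Upper bound.} As in \cite{nps}, we start from a random hypergraph and correct it by flipping signs. Call $\Gamma$ \emph{small} if $v_\Gamma<2r$, and \emph{large} otherwise. Put $w_\Gamma=\min\{v_\Gamma/2,r\}$ and $Z_\Gamma=N^{w_\Gamma}t_\Gamma$. Flipping $\xi(e)$ changes the vector $Z$ by $-2N^{-r/2}g_e$, where
\[
g_{e,\Gamma}=\frac{N^{r/2+w_\Gamma}}{n_\Gamma}\sum_{\text{copies containing }e}\ \prod_{e'\text{ in the copy}}\xi(e').
\]
Write $z$ and $h_e$ for the small coordinates of $Z$ and $g_e$. We will make $|z|=O(N^{-r/2})$ while keeping $Z$ bounded. Since $v_\Gamma\ge r$, this gives $|t_\Gamma|\le CN^{-r}$ for every $\Gamma$.

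\emph{Step 1: the starting point.} Let the signs be independent and uniform. Distinct copies give orthonormal monomials. Hence $\E|Z|^2\le C$ and $\E|g_e|^2\le C$, and $\E h_eh_e^{\mathsf T}$ is diagonal with entries at least $1$. Bonami's inequality \cite{odonnell} states that $\|P\|_4\le3^{D/2}\|P\|_2$ for polynomials $P$ of degree $D$ in independent uniform signs. It gives $\E|g_e|^4\le C$.

Any two edges of a small $\Gamma$ intersect. For disjoint $e,e'$, remove from $h_e$ the copies that meet $e'$, and from $h_{e'}$ those that meet $e$. What remains of $h_e$ involves only edges that meet $e$ and avoid $e'$, and symmetrically for $h_{e'}$. The remaining parts are therefore independent. The removed parts have $L^2$ norm, and hence $L^4$ norm, $O(N^{-1/2})$. So the entries of $h_eh_e^{\mathsf T}$ and $h_{e'}h_{e'}^{\mathsf T}$ have covariance $O(N^{-1/2})$. Only a fraction $O(1/N)$ of pairs $e,e'$ intersect. Thus the average of $h_eh_e^{\mathsf T}$ over $e$ differs from its expectation by $o_P(1)$.

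For large $N$ we can therefore fix $\xi$ with
\[
|Z|\le C,\qquad \operatorname{avg}_e|g_e|^4\le C,\qquad \operatorname{avg}_eh_eh_e^{\mathsf T}\succeq\tfrac12I .
\]
Double counting gives $|\operatorname{avg}_eh_e|\le CN^{-r/2}|z|=o(1)$. For a unit vector $x$, the numbers $\langle x,h_e\rangle$ thus have mean $o(1)$, second moment at least $1/2$, and bounded fourth moment. By H\"older's inequality their positive parts have mean at least $c$. The Paley--Zygmund and Markov inequalities now give constants $c_1,C_1$ with the following property: for every unit vector $x$, at least a fraction $c_1$ of the sets $e$ satisfy
\begin{equation}\label{eq:good}
\langle x,h_e\rangle\ge c_1,\qquad|h_e|\le C_1 .
\end{equation}
We may assume $c_1\le C_1$.

\emph{Step 2: stability.} Let $z_0$ be the starting value of $z$, and put $T=\lceil2|z_0|N^{r/2}/c_1\rceil=O(N^{r/2})$. Flipping at most $T$ signs affects a fraction $O(TN^{-r})=O(N^{-r/2})$ of the copies of each $\Gamma$. So it changes $g_{e,\Gamma}$ by $O(N^{w_\Gamma-r})$ in absolute value, on average over $e$. This is $O(N^{-1/2})$ for small $\Gamma$ and $O(1)$ for large $\Gamma$.

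By \eqref{eq:good} and Markov's inequality, there is consequently a constant $C_2$ with the following property. After any sequence of at most $T$ flips, and for every unit vector $x$, some $e$ currently satisfies
\[
\langle x,h_e\rangle\ge c_1/2,\qquad|h_e|\le2C_1,\qquad|g_e|\le C_2 .
\]

\emph{Step 3: descent.} While $|z|>16C_1^2N^{-r/2}/c_1$, flip such an $e$ for $x=z/|z|$. The new squared norm is at most
\[
|z|^2-2c_1N^{-r/2}|z|+16C_1^2N^{-r}\le|z|^2-c_1N^{-r/2}|z| .
\]
So each flip reduces $|z|$ by at least $c_1N^{-r/2}/2$, and the process stops within $T$ flips. At that point $|z|=O(N^{-r/2})$. The full vector $Z$ has moved by at most $2TC_2N^{-r/2}=O(1)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Sufficiency follows from Theorem \ref{thm:upper}, with $\alpha\to0$ slowly. For the converse, put $p=n/N$ and pass to a subsequence on which $kp^{2r}$ is bounded. By (T2), it suffices to find two members of $\mathcal C_r(N)$ whose sizes differ by at least $N$ and whose affinity satisfies $a\ge1/3$ and $1-a=O(p^{2r})$.

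If $n$ is bounded, we may assume that it is constant. Take the hypergraphs of Theorem \ref{thm:dense} on $N$ and $2N$ vertices. Under both, every outcome has probability $2^{-\binom nr}(1+O(N^{-r}))$. Hence $1-a=O(N^{-2r})$.

If $n\ge N^{1-4/r}$, compare a single edge on $N$ vertices with $3^r$ disjoint edges on $N'=3N-r+1$ vertices. The type of a sample is determined by its number of edges, say $J$ and $J'$. The variable $J$ is Bernoulli with mean $\mu=(n)_r/(N)_r$, where $\mu\asymp p^r$ and $\mu\le1/2$.

The factors of $(N)_r$ are symmetric about $x=N-(r-1)/2$, and those of $(N')_r$ are symmetric about $3x$. So $(N')_r=3^r(N)_r(1+O(N^{-2}))$. It follows that
\[
\E J'=\mu(1+O(N^{-2})),\qquad\E J'(J'-1)=O(p^{2r}).
\]
Thus $\P(J'\ge2)=O(p^{2r})$, and the probabilities of $0$ and of $1$ differ between the two populations by $O(\mu N^{-2}+p^{2r})$. Therefore
\[
1-a\le C\Big(\frac{(\mu N^{-2}+p^{2r})^2}{\mu}+p^{2r}\Big)\le C\big(p^rN^{-4}+p^{2r}\big)\le Cp^{2r},
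\]
where the last step uses $p^r\ge N^{-4}$. Both samples are empty with probability at least $1/2-o(1)$, so $a\ge1/3$ for large $N$.
\end{proof}

\end{document}
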